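\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\opP}{\mathsf{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vc}{\bm{c}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\gL}{\bm{\lambda}}
\newcommand{\gA}{\bm{\alpha}}
\newcommand{\ow}{\bm{\varpi}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mQ}{\mathbf{Q}}

\begin{document}

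\title{Distributed Convex Optimization ``Over-the-Air'' at a Linear Rate Without Any Reliable Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents whose time-varying convex costs share a minimizer can find one by combining the adaptive projected subgradient method with non-coherent ``over-the-air'' function computation (OTA-C). The known schemes suppress fading and noise with a vanishing consensus step size. This paper shows that the resulting slow convergence is caused by the encoder and can be avoided on the same channel. We present an OTA-C protocol in which the agents transmit random Fourier features of their estimates, at a scale that they negotiate over the noisy channel itself. Under a linear regularity condition, all agents converge to a common solution at a linear rate, almost surely and in mean square. For $N$ agents in dimension $M$, an iteration takes $O(M+\log N)$ peak-power-limited channel uses. The network may be directed and time-varying, and the protocol needs no channel state information, identifiers, leader, or error-free link. The algorithm is resilient to bounded perturbations, and it follows a drifting solution with an error proportional to the drift. Conversely, we prove that the order $M+\log N$ is necessary for a linear rate that is uniform in $M$ and $N$, and that a fixed encoder allows only polynomial convergence.
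\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} a dense wireless network, an agent cannot afford to decode a separate message from each of its neighbors. Over-the-air function computation (OTA-C) avoids this cost: all agents transmit at once, and each of them reads a weighted sum of its neighbors' values from the received energy \cite{goldenbaum}. This sum is noisy, and the way an algorithm copes with the noise largely decides how fast it converges.

\subsection{Two kinds of disturbances}
Agrawal, Cavalcante, Yukawa, and Sta\'nczak \cite{source}, building on \cite{cs13}, study agents that observe a stream of convex costs with a common minimizer. Each agent alternates a step of the adaptive projected subgradient method (APSM) \cite{yamada} with an OTA-C consensus step that needs no channel state information (CSI). They prove almost sure convergence, without a rate.

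Their algorithm is exposed to two kinds of disturbances. The summable perturbations used for superiorization are absorbed at no cost. Fading and receiver noise, in contrast, persist when the agents already agree, and they are averaged out with a vanishing step size. This suggests a question: \emph{can the pre- and post-processing be changed so that the channel itself causes only a summable, or even geometrically decaying, perturbation?}

The natural attempt is to ``zoom in'' as the estimates approach each other. This requires a scale that is common to all agents. A server with an error-free downlink could announce it, but the network of \cite{source} has no such link. With a fixed number of channel uses per iteration, errors keep occurring forever. Agents will therefore repeatedly fall out of the current window, and they will also come to disagree on the scale, after which they misread each other's signals. Moreover, past costs are discarded, so the computation cannot be rewound.

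\subsection{Summary of contributions}
We answer the question in the affirmative for linearly regular problems. Theorem~\ref{thm:main} shows that the error can be made to follow any prescribed, slowly varying target sequence. A geometric target gives linear convergence. A summable target gives bounded perturbation resilience, with trajectories of finite length. A constant target gives tracking without a noise floor. By Proposition~\ref{prop:ota}, this takes $O(M+\log N)$ channel uses per iteration, however many neighbors an agent has.

The construction has three parts. First, transmitting random Fourier features makes the channel compute a kernel-weighted consensus step, whose noise is proportional to the kernel width. Second, the APSM with such steps is shown to contract a suitable error measure, with no symmetry assumption on the network. Third, a leaderless rule restores agreement on the kernel width at a cost proportional to the number of errors that destroyed it.

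Theorem~\ref{thm:lower} gives converse results. On a well-conditioned example, the protocol of \cite{source} has mean square error $\Omega(1/T)$ after $T$ channel uses, for every choice of step sizes, whereas ours decays exponentially in $T$. The same example shows that the order $M+\log N$ cannot be improved.

\subsection{Related existing studies}
The closest work is \cite{source} and its extension to directed graphs \cite{followup}, which leaves convergence rates for future research. Other decentralized non-coherent schemes \cite{michelusi,michelusi26,yang,deng} also reach exact convergence through vanishing step sizes. For instance, \cite{michelusi} proves a mean square error of $O(i^{-1/2})$ after $i$ iterations. These four papers treat averaging or sums of costs without a common minimizer, which our results do not cover.

Over perfect links, linear convergence of projection methods under regularity conditions is classical \cite{bauschke,nedicliu}. Over error-free digital links, linear rates are retained by zooming quantizers \cite{brockett,lei,msl} or, more generally, by letting the quantizer follow the iterates. Encoding the iterates modulo a bound on their disagreement is due to \cite{moniqua}. We borrow both ideas, together with the features of \cite{rahimi}. The resulting consensus step resembles mean shift \cite{cheng}.

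Noisy digital links can be protected by interactive coding \cite{rs94,gelles}, and message passing can be simulated over a noisy shared medium \cite{davies}. These methods deliver every neighbor's message, so on a shared channel their cost grows at least linearly with the degree. Our rule for agreeing on the scale adapts the ``meeting points'' idea of \cite{schulman,haeupler} to one integer held by many anonymous agents. We know of no earlier linear rate for decentralized non-coherent OTA-C with receiver noise and bounded power.

\vspace{1em}
Section~\ref{sec:prelims} fixes the notation, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:alg} gives the algorithm and the main theorem for an abstract communication model, which Section~\ref{sec:comm} realizes over the air. Section~\ref{sec:app} contains the example and the lower bounds. All proofs are in Section~\ref{sec:suppl}.

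\section{Notations and Preliminaries}\label{sec:prelims}
The set $\N$ includes zero, and $\norm{\cdot}$ is the Euclidean norm. For a nonempty closed convex set $\sX\subseteq\R^M$, we write $\opP_\sX$ for the projection onto $\sX$ and $d(\cdot,\sX)$ for the distance to it. A matrix is \emph{stochastic} if it is nonnegative and its rows sum to one. The total variation (TV) distance of two probability vectors is half their $\ell_1$ distance. We abbreviate ``almost surely'' by a.s.

Two parameters, a real $\Lambda\ge1$ and an integer $\tau\ge1$, measure the conditioning of the problem and the network. The letter $C$ denotes constants that depend only on $\Lambda$ and $\tau$, and do so polynomially. We fix
\begin{equation}\label{eq:const}
\begin{gathered}
\theta:=(4\Lambda\tau)^{-2},\quad \kappa:=\sqrt\theta/4,\quad C_0:=416\Lambda^3\tau^2,\\
n_0:=\lceil3(C_0+1)\rceil,\quad K:=(2n_0+1)\tau,\\
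\eta:=\kappa/(40K),\quad \rho:=0.98^{1/K},\\
G:=2^{122}K^2/\kappa^2,\quad p_0:=1/(2G^2).
\end{gathered}
\end{equation}
Note that $\eta\le\theta/2$. These values are not optimized, and only the logarithm of $G$ enters the communication cost.

\begin{definition}[Target sequence]\label{def:target}
A positive deterministic sequence $(\omega_i)_{i\in\N}$ is a \emph{target sequence} if $\rho\le\omega_{i+1}/\omega_i\le1/\rho$ for all $i$.
\end{definition}

\section{System and Problem Description}\label{sec:prob}
Let $\sA:=\{1,\dots,N\}$, $N\ge2$, be the set of agents. The indices are used only in the analysis. At time $i\in\N$, agent $k$ knows a convex cost $\Theta_{k,i}:\R^M\to[0,\infty)$ and a closed convex set $\sX_{k,i}$. As in \cite{source}, the agents have to agree on a point of
\[
\Upsilon:=\bigcap_{i\in\N}\bigcap_{k\in\sA}\{\vh\in\sX_{k,i}\mid\Theta_{k,i}(\vh)=0\}.
\]
Define the residual $R_{k,i}(\vh):=\max\{\Theta_{k,i}(\vh),d(\vh,\sX_{k,i})\}$.

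\begin{assumption}\label{ass:problem}
(i) The set $\Upsilon$ is nonempty, and every $\Theta_{k,i}$ is $1$-Lipschitz.

(ii) For all $i\in\N$ and $\vh\in\R^M$,
\begin{equation}\label{eq:reg}
d(\vh,\Upsilon)^2\le\frac{\Lambda}{N}\sum_{k\in\sA}\sum_{n=i}^{i+\tau-1}R_{k,n}(\vh)^2 .
\end{equation}
\end{assumption}

\begin{remark}
Rescaling a cost does not change the APSM step, so the Lipschitz constant is a normalization. Condition \eqref{eq:reg} is linear regularity \cite{bauschke} over a time window. It is not assumed in \cite{source}, but some such condition is needed for a rate even with perfect links, since informative data could otherwise arrive arbitrarily late. For linear measurements, it is persistence of excitation. The set $\Upsilon$ need not be a singleton or have an interior point.
\end{remark}

The network at time $i$ is described by a stochastic matrix $\mA_i=(a_{rj,i})$, unknown to the agents. In Section~\ref{sec:comm}, its off-diagonal entries are scaled mean channel gains.

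\begin{assumption}\label{ass:mix}
For all $i\in\N$, every entry of $\mA_{i+\tau-1}\cdots\mA_i$ is at least $1/(\Lambda N)$.
\end{assumption}

The matrices need not be symmetric, radial, or doubly stochastic. We measure the error of the estimates $\vh_{k,i}$ by
\begin{equation}
D_i:=\min_{\vu\in\Upsilon}\max_{k\in\sA}\norm{\vh_{k,i}-\vu},
\end{equation}
which bounds both infeasibility and disagreement.

\section{Proposed Algorithm}\label{sec:alg}
The agents share a target sequence $(\omega_i)$. \emph{Frame} $t\in\N$ consists of the iterations $tK,\dots,tK+K-1$. Agent $k$ holds a \emph{level} $\ell_k\in\N$, initially zero, which changes only between frames. During frame $t$ it uses the \emph{scale} $\sigma_k:=2^{\ell_k}\omega_{tK}$. From an arbitrary deterministic $\vh_{k,0}$, it iterates
\begin{subequations}\label{eq:scheme}
\begin{align}
\gL_{k,i}&=\opP_{\sX_{k,i}}(\vh_{k,i}-\gA_{k,i}+\zeta_i\vz_{k,i}),\label{eq:local}\\
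\vh_{k,i+1}&=\gL_{k,i}+\sigma_k\hat\vv_{k,i}.\label{eq:cons}
\end{align}
\end{subequations}
The local step \eqref{eq:local} is that of \cite{source}, with the projection as the constraint mapping. Here
\[
\gA_{k,i}:=\mu_{k,i}\frac{\Theta_{k,i}(\vh_{k,i})}{\norm{\Theta'_{k,i}(\vh_{k,i})}^2}\,\Theta'_{k,i}(\vh_{k,i})
\]
for a subgradient $\Theta'_{k,i}(\vh_{k,i})$ and $\mu_{k,i}\in[1/\Lambda,2-1/\Lambda]$, with $\gA_{k,i}:=\bm0$ if the subgradient vanishes. The scalars $\zeta_i\ge0$ are deterministic, and the vectors $\vz_{k,i}$ may depend on the past.

When all agents have the same scale $\sigma$, define
\begin{equation}\label{eq:vd}
\begin{aligned}
\mathsf{k}_{rj,i}&:=\exp\big(-\norm{\gL_{j,i}-\gL_{r,i}}^2/(2\sigma^2)\big),\\
\vv_{r,i}&:=\sum_{j\ne r}a_{rj,i}\,\mathsf{k}_{rj,i}\,(\gL_{j,i}-\gL_{r,i})/\sigma,\\
\delta_{r,i}&:=\sum_{j\ne r}a_{rj,i}\,(1-\mathsf{k}_{rj,i}).
\end{aligned}
\end{equation}
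The vector $\vv_{r,i}$, whose norm is at most one, is a consensus direction in which distant neighbors are attenuated. The scalar $\delta_{r,i}$ is the weight lost by this attenuation. In every iteration, the communication system gives agent $r$ estimates $\hat\vv_{r,i}$ and $\hat\delta_{r,i}$, and $\norm{\hat\vv_{r,i}}\le1$ always holds.

To update its level, each agent also keeps an \emph{age}, initially one. After each frame the age grows by one, unless the agent \emph{restarts}, in which case it returns to one. The $2^m$ consecutive frames with ages $2^m,\dots,2^{m+1}-1$ form a \emph{stage} with index $m$. Let $m_k$ be the index of the current stage of agent $k$, and let $\langle\ell\rangle_m:=2^m\lfloor2^{-m}\ell+1/2\rfloor$. At the end of each frame, every agent receives a possibly wrong answer to three queries about that frame:
\begin{itemize}
\item[Q1.] Are all ages equal?
\item[Q2.] Are all the numbers $\langle\ell_k\rangle_{m_k}$ equal?
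\item[Q3.] Did some agent $r$ obtain $\hat\delta_{r,i}>\theta$ in one of the first $K-\tau$ iterations?
\end{itemize}
An agent acts only at the end of a stage. Its \emph{verdict} on a query is yes if more than half of the answers it received during the stage are yes. At the end of a stage with index $m$, it applies the following rules.
\begin{itemize}
\item[R1.] If the verdict on Q1 is no, it restarts.
\item[R2.] If the verdict is yes on Q1 and no on Q2, it continues with stage $m+1$.
\item[R3.] If both verdicts are yes, it updates its level and restarts. For $m\ge1$, the new level is $\langle\ell_k\rangle_m$. For $m=0$, it is $\ell_k+1$ if the verdict on Q3 is yes, and $\max\{\ell_k-1,0\}$ otherwise.
\end{itemize}
Without errors, all agents stay in stage $0$ and zoom in or out together. After errors, they look for a grid on which their levels round to the same point. A jump of order $2^m$ needs a majority among $2^m$ frames, so a few errors cannot do much damage.

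\begin{definition}[Good frame]
A frame is \emph{good} if both of the following hold, and \emph{bad} otherwise.

(a) All agents receive the correct answers to Q1--Q3.

(b) If all levels are equal, then $\norm{\hat\vv_{r,i}-\vv_{r,i}}\le\eta$ and $|\hat\delta_{r,i}-\delta_{r,i}|\le\eta$ for all $r\in\sA$ and all $i$ in the frame.
\end{definition}

\begin{assumption}\label{ass:comm}
Conditioned on everything that precedes it, each frame is bad with probability at most $p_0$.
\end{assumption}

The agents do not know which frames are bad. In a bad frame, the answers can be arbitrary and can differ between agents.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:problem}--\ref{ass:comm} hold, and put $Z:=\sup_{k,i}\zeta_i\norm{\vz_{k,i}}/\omega_i$. The scheme \eqref{eq:scheme} with the rules R1--R3 has the following properties.

(i) There are random variables $W_i>0$ with $\E[W_i^2]\le1$ such that, for all $i$, both $D_i$ and $\max_k\norm{\vh_{k,i+1}-\vh_{k,i}}$ are at most
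\begin{equation}\label{eq:main}
C\big(1+Z^2+\rho^iD_0^2/\omega_0^2\big)\,W_i\,\omega_i .
\end{equation}

(ii) If $\sum_i\omega_i<\infty$ and $Z<\infty$ a.s., then a.s.\ all sequences $(\vh_{k,i})_{i\in\N}$ have finite length and converge to the same point $\hat\vh\in\Upsilon$.

(iii) If $\omega_i=\omega_0\rho^i$, $D_0\le\omega_0$, and $Z\le1$, then
\[
\E\big[\max_k\norm{\vh_{k,i}-\hat\vh}^2\big]\le C\omega_0^2\rho^{2i}\qquad(i\in\N),
\]
and $\limsup_i\max_k\norm{\vh_{k,i}-\hat\vh}^{1/i}\le\rho$ a.s.

(iv) Suppose that the agents are instead given the translated data $\Theta_{k,i}(\cdot-\vc_i)$ and $\sX_{k,i}+\vc_i$, for an unknown sequence $(\vc_i)$, and define $D_i$ with $\Upsilon+\vc_i$. Then \eqref{eq:main} still bounds $D_i$, with $Z$ increased by $\sup_i\norm{\vc_{i+1}-\vc_i}/\omega_i$.
\end{theorem}
\begin{proof}
See Section~\ref{apx:main}.
\end{proof}

\begin{remark}
Part (ii) covers every sequence of bounded perturbations in the sense of \cite{source}, that is, $\sum_i\zeta_i<\infty$ with $(\vz_{k,i})$ bounded a.s. Indeed, $\omega_i:=\rho^i+\sum_n\rho^{|i-n|}\zeta_n$ is a summable target sequence with $\omega_i\ge\zeta_i$. In part (iv), if there are no perturbations and the drift per iteration is at most $\omega$, the constant target $\omega$ gives $\limsup_i\E[D_i^2]\le C\omega^2$, however small $\omega$ is.
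\end{remark}

\section{Over-the-Air Computation Protocols}\label{sec:comm}
We now realize Assumption~\ref{ass:comm} on the wireless multiple access channel. In channel use $b$, agent $r$ receives
\begin{equation}\label{eq:wmac}
q_r(b)=\sum_{j\ne r}\xi_{jr}(b)s_j(b)+w_r(b),\qquad|s_j(b)|^2\le P_j .
\end{equation}
To \emph{send} a number $p\in[0,1]$, agent $j$ transmits $s_j(b)=\sqrt{P_jp}\,U_j(b)$, where $U_j(b)$ is a private, independent, uniform sign. Let $g_{jr,i}:=P_j\E|\xi_{jr}|^2$ be the mean gain in iteration $i$, and let $\nu_r:=\E|w_r|^2>0$. Agent $r$ knows $\nu_r$ and a normalization factor $\gamma_r>0$.

\begin{assumption}\label{ass:wmac}
(i) The arrays $(\xi_{jr}(b),w_r(b))_{j,r}$ of different channel uses are independent of each other and of the agents' random choices. Within an iteration they are identically distributed. Each entry $X$ satisfies $\E|X|^4\le\Lambda(\E|X|^2)^2<\infty$.

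(ii) We have $\gamma_r\nu_r\le\Lambda$ and $\gamma_r\sum_{j\ne r}g_{jr,i}\le1$, and the off-diagonal entries of $\mA_i$ are $a_{rj,i}=\gamma_rg_{jr,i}$.

(iii) Call the link $j\to r$ \emph{audible} at time $i$ if $g_{jr,i}\ge\nu_r/\Lambda$. In any $\tau$ consecutive iterations, one can travel from any agent to any other by waiting or crossing one audible link per iteration.
\end{assumption}

\begin{remark}
Compared with \cite{source}, we additionally need independent channel uses within an iteration, common randomness as in \cite{michelusi26}, and known bounds $\Lambda$, $\tau$, and $\log N$. We need neither reciprocity nor coherence over pairs of uses. Links may be arbitrarily correlated within one use. In particular, half-duplex operation by a coin flip in each use can be absorbed into $\xi_{jr}$ and $w_r$. As an example, take a complete Rayleigh fading network with Gaussian noise whose link signal-to-noise ratios vary arbitrarily in a fixed interval $[g_-,g_+]\subset(0,\infty)$. With $\gamma_r=1/(Ng_+\nu_r)$, it satisfies Assumptions~\ref{ass:mix} and \ref{ass:wmac} with $\tau=1$ and $\Lambda$ independent of $N$. For sparse networks or weakly informative data, $\Lambda$ and $\tau$ may grow with $N$ or $M$.
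\end{remark}

\subsection{The OTA-C protocol design}
The following exchange takes $B$ channel uses and is run in every iteration. We drop the index $i$.

\subsubsection{Transmit pre-processing}
For $b=1,\dots,B$, the common randomness provides independent $\ow_b\sim\mathcal N(\bm0,\mathbf I_M)$ and $\phi_b$ uniform on $[0,2\pi)$. Agent $j$ sends
\begin{equation}
\frac{1+\cos\psi_j(b)}2,\qquad\psi_j(b):=\ow_b^T\gL_j/\sigma_j+\phi_b .
\end{equation}
The peak power constraint holds for every $\gL_j$ and every scale.

\subsubsection{Receiver post-processing}
Agent $r$ computes $Y_r(b):=\gamma_r(|q_r(b)|^2-\nu_r)$ and clips it to $[-L,L]$, where $L:=144\Lambda^3/\eta$. With the clipped values $\bar Y_r(b)$, it forms
\begin{equation}\label{eq:post}
\begin{aligned}
\tilde\vv_r&:=-\frac4B\sum_{b=1}^B\bar Y_r(b)\sin\psi_r(b)\,\ow_b,\\
\hat\delta_r&:=\frac1B\sum_{b=1}^B\bar Y_r(b)\big(2-4\cos\psi_r(b)\big).
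\end{aligned}
\end{equation}
The estimate $\hat\vv_r$ is the projection of $\tilde\vv_r$ onto the unit ball.

\begin{lemma}\label{lem:est}
Let Assumption~\ref{ass:wmac} hold, and condition on a past in which all scales are equal. Then $\norm{\hat\vv_r-\vv_r}\le\eta$ and $|\hat\delta_r-\delta_r|\le\eta$, except with probability at most
\[
(5^M+2)\exp\big(-B\eta^2/(4608L^2)\big).
\]
\end{lemma}
\begin{proof}
See Section~\ref{apx:est}.
\end{proof}

\subsection{Deploying the proposed scheme using OTA-C}
The queries are answered during the last $\tau$ iterations of each frame, on additional channel uses. They reduce to network-wide ORs of bits. Query Q3 is one OR. Each of Q1 and Q2 asks whether $N$ integers are equal. Every agent computes $J:=\lceil\log_2(6/p_0)\rceil$ parities of the binary digits of its integer, over fresh, common, uniformly random sets of positions. The network takes the OR of each parity and the OR of its complement. An agent answers ``equal'' unless both ORs equal one for some parity. This makes $4J+1$ ORs in total.

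An OR is computed by flooding, with one round per iteration. A round consists of $B'$ groups of $\lceil192\Lambda^3\rceil$ channel uses, in all of which every agent sends its current bit. After the round, agent $r$ sets its bit to one if the average of $|q_r|^2$ exceeds $(1+1/(4\Lambda))\nu_r$ in more than half of the groups. Otherwise it keeps its bit.

\begin{proposition}\label{prop:ota}
Under Assumption~\ref{ass:wmac}, the integers $B$ and $B'$ can be chosen so that Assumption~\ref{ass:comm} holds and every iteration takes at most $C(M+\log N)$ channel uses.
\end{proposition}
\begin{proof}
See Section~\ref{apx:ota}.
\end{proof}

\section{Exemplary Application}\label{sec:app}
We compare the proposed scheme with all other protocols on a problem that is simple enough for lower bounds.

\subsection{Optimization problem and network}
A hub is linked in both directions to each of $2n$ leaves, so $N=2n+1$. There are no other links. All peak powers equal one, and all fading coefficients and noises are independent $\mathcal{CN}(0,1)$ variables. A point $\vu$ is drawn uniformly from the cube $\mathcal U:=[0,M^{-1/2}]^M$. All costs are zero, and $\vh_{k,0}=\bm0$. The hub and $n$ of the leaves have $\sX_{k,i}=\{\vu\}$. The other $n$ leaves, called \emph{uninformed}, have $\sX_{k,i}=\mathcal U$.

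Take $\gamma_r=1/2$ at the leaves and $\gamma_r=1/(4n)$ at the hub. Every row of $\mA_i$ gives weight $1/2$ to the hub, so the entries of $\mA_{i+1}\mA_i$ are at least $1/(8n)$. Moreover, $R_{k,i}(\vh)=\norm{\vh-\vu}$ for more than half of the agents. Hence Assumptions~\ref{ass:problem}, \ref{ass:mix}, and \ref{ass:wmac} hold with $\Lambda=4$ and $\tau=2$, for all $M$ and $n$. With $\omega_i=\rho^i$ and $\zeta_i=0$, the proposed scheme achieves
\begin{equation}\label{eq:uniform}
\E[D_i^2]\le C\rho^{2i}\qquad(i\in\N)
\end{equation}
with absolute constants $C$ and $\rho<1$.

\subsection{Results and discussion}
Below, a \emph{protocol} is any causal rule by which the agents choose their symbols and estimates from their own data, their received symbols, and private or common randomness.

\begin{theorem}\label{thm:lower}
In the example above, let $D$ be the error of a protocol after $T\ge1$ channel uses. Expectations include $\vu$.

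(i) $\E[D^2]\ge4^{-T/M}/(2\pi e)$.

(ii) If $T\le\log_2n$, then $\E[D^2]\ge1/20$.

(iii) Let $M=1$. Suppose that the transmit power of the hub is, according to a predetermined schedule, either a constant or one of $S$ fixed measurable functions of $\vu$. Then $\E[D^2]\ge\lceil\sqrt T\rceil^{-2S}/(2\pi e^3)$.
\end{theorem}
\begin{proof}
See Section~\ref{apx:lower}.
\end{proof}

The local step \eqref{eq:local} always returns $\vu$ at the hub. Therefore part (iii) applies to every time-invariant encoder of fixed block length, whatever the receivers do. For the encoder of \cite{source} we have $S=1$, so its mean square error is $\Omega(1/T)$.

Next, suppose that some protocol achieves a bound of the form \eqref{eq:uniform} with constants independent of $M$ and $N$. Fix $i_0$ with $C\rho^{2i_0}<1/(8\pi e)$. By parts (i) and (ii), the first $i_0$ iterations take more than $\max\{M,\log_2n\}$ channel uses. Thus the order $M+\log N$ in Proposition~\ref{prop:ota} is optimal.

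In total, a small root mean square error $\epsilon$ takes $O((M+\log N)\log(1/\epsilon))$ channel uses with our scheme and $\Omega(M\log(1/\epsilon)+\log N)$ with any scheme. These bounds match when $\log N=O(M)$.

\section{Conclusions}
For linearly regular problems with a common minimizer, non-coherent OTA-C does not force a vanishing step size. With a suitable encoder, the channel causes only a geometrically decaying disturbance, at a communication cost that is logarithmic in the number of agents. Our constants are far too large to guide an implementation, and we have not evaluated the scheme numerically. The best dependence on $\Lambda$ and $\tau$, the optimal total cost when $M\ll\log N$, and the need for common randomness remain open.

\section{Supplementary Material}\label{sec:suppl}

\subsection{Proof of Theorem \ref{thm:main}}\label{apx:main}
We first prove three deterministic lemmas. Let $\vf_{k,i}:=\opP_{\sX_{k,i}}(\vh_{k,i}-\gA_{k,i})$ be the unperturbed local step. Projections are nonexpansive, so
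\begin{equation}\label{eq:pert}
\norm{\gL_{k,i}-\vf_{k,i}}\le Z\omega_i .
\end{equation}
The first lemma is a form of the standard APSM inequality \cite{yamada}. We omit the indices $k,i$ in it.

\begin{lemma}\label{lem:apsm}
For every $\vu\in\Upsilon$,
\[
\norm{\vf-\vu}^2\le\norm{\vh-\vu}^2-\tfrac1{4\Lambda}\max\{\norm{\vf-\vh},R(\vh)\}^2 .
\]
\end{lemma}
\begin{proof}
The subgradient inequality gives $\gA^T(\vh-\vu)\ge\norm{\gA}^2/\mu$, and the Lipschitz condition gives $\norm\gA\ge\mu\Theta(\vh)$. Both hold also when the subgradient vanishes, because then $\Theta(\vh)=0$. By the projection inequality, $\norm{\vh-\vu}^2-\norm{\vf-\vu}^2$ is at least
\[
(2/\mu-1)\norm\gA^2+\norm{\vf-\vh+\gA}^2 .
\]
This expression is at least $\mu(2-\mu)\Theta(\vh)^2\ge\Theta(\vh)^2/\Lambda$. Since $2/\mu-1\ge1/(2\Lambda)$, it is also at least $\norm{\vf-\vh}^2/(4\Lambda)$. Finally, $\norm{\vf-\vh}\ge d(\vh,\sX)$.
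\end{proof}

Consider an iteration of the form
\begin{equation}\label{eq:form}
\vh_{r,n+1}=\sum_j[\mQ_n]_{rj}\vf_{j,n}+\ve_{r,n},\qquad\norm{\ve_{r,n}}\le\varepsilon,
\end{equation}
for all $r\in\sA$, where $\mQ_n$ is stochastic. By Lemma~\ref{lem:apsm}, it increases $\max_k\norm{\vh_{k,n}-\vu}$ by at most $\varepsilon$, for every $\vu\in\Upsilon$. In particular,
\begin{equation}\label{eq:growth}
D_{n+1}\le D_n+\varepsilon .
\end{equation}

\begin{lemma}[Contraction]\label{lem:contr}
Suppose that \eqref{eq:form} holds for $i\le n<i+2\tau$, and that each row of $\mQ_n$ is within TV distance $2\theta$ of the same row of $\mA_n$. Then
\[
D_{i+2\tau}\le\sqrt{C_0/(C_0+1)}\,(D_i+4\tau\varepsilon).
\]
\end{lemma}
\begin{proof}
Take $i=0$, and let $\vu$ attain the minimum in $D_0$. Put $\vx_r:=\vh_{r,2\tau}$, $\bar D:=D_0+4\tau\varepsilon$, and
\[
\Gamma_r:=\bar D^2-\norm{\vx_r-\vu}^2 .
\]

\emph{Step 1: a backward random walk.} Let $n<2\tau$. The weighted mean $\vh_{l,n+1}-\ve_{l,n}$ is within $D_0+n\varepsilon$ of $\vu$. Expanding the squares around this mean gives
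\begin{multline*}
\norm{\vh_{l,n+1}-\vu}^2+\sum_j[\mQ_n]_{lj}\norm{\vh_{l,n+1}-\vf_{j,n}}^2\\
\le\sum_j[\mQ_n]_{lj}\norm{\vf_{j,n}-\vu}^2+2\varepsilon(D_0+2\tau\varepsilon).
\end{multline*}
Fix $r$. Define an auxiliary Markov chain by $j_{2\tau}=r$, where $j_n$ is drawn from row $j_{n+1}$ of $\mQ_n$. Write $\E_r$ for its expectation, and set $\vh_n:=\vh_{j_n,n}$, $\vf_n:=\vf_{j_n,n}$, and $R_n:=R_{j_n,n}$. We combine the last display with Lemma~\ref{lem:apsm} and sum over $n$. Since $D_0^2+4\tau\varepsilon(D_0+2\tau\varepsilon)\le\bar D^2$, we get
\begin{multline}\label{eq:diss}
\E_r\sum_{n<2\tau}\Big(\max\{\norm{\vf_n-\vh_n},R_n(\vh_n)\}^2\\
+\norm{\vh_{n+1}-\vf_n}^2\Big)\le4\Lambda\Gamma_r .
\end{multline}
The path $\vh_n,\vf_n,\vh_{n+1},\dots,\vx_r$ has at most $4\tau$ steps. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:close}
\E_r\norm{\vh_n-\vx_r}^2\le16\Lambda\tau\,\Gamma_r .
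\end{equation}
The law of $j_n$ is row $r$ of $\mQ_{2\tau-1}\cdots\mQ_n$. Replacing the factors one at a time shows that it is within TV distance $4\tau\theta$ of row $r$ of $\mA_{2\tau-1}\cdots\mA_n$. For $n<\tau$, the entries of the latter matrix are at least $1/(\Lambda N)$ by Assumption~\ref{ass:mix}.

\emph{Step 2: feasibility.} The residuals are $1$-Lipschitz. Hence \eqref{eq:diss} and \eqref{eq:close} give
\[
\E_r\sum_{n<\tau}R_n(\vx_r)^2\le(8\Lambda+32\Lambda\tau^2)\Gamma_r\le40\Lambda\tau^2\Gamma_r .
\]
They also vanish on $\Upsilon$, so $0\le R_{k,n}(\vx_r)\le d(\vx_r,\Upsilon)$. By the TV bound and \eqref{eq:reg}, the left side is therefore at least $(\Lambda^{-2}-4\tau^2\theta)\,d(\vx_r,\Upsilon)^2$. As $4\tau^2\theta=1/(4\Lambda^2)$, we obtain
\begin{equation}\label{eq:feas}
d(\vx_r,\Upsilon)^2\le80\Lambda^3\tau^2\Gamma_r .
\end{equation}

\emph{Step 3: agreement.} Let $\pi$ and $\pi'$ be the laws of $j_0$ for two agents $r$ and $l$. Their TV distance is at most $1-1/\Lambda+8\tau\theta$, so $\sum_j\min\{\pi_j,\pi'_j\}\ge1/(2\Lambda)$. Multiply
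\[
\norm{\vx_r-\vx_l}^2\le2\norm{\vh_{j,0}-\vx_r}^2+2\norm{\vh_{j,0}-\vx_l}^2
\]
by $\min\{\pi_j,\pi_j'\}$ and sum over $j$. By \eqref{eq:close},
\begin{equation}\label{eq:agree}
\norm{\vx_r-\vx_l}^2\le64\Lambda^2\tau(\Gamma_r+\Gamma_l).
\end{equation}

\emph{Step 4: moving the center.} Choose $r$ with the smallest $\Gamma_r$, and let $\vu':=\opP_\Upsilon(\vx_r)$. By \eqref{eq:feas} and \eqref{eq:agree}, every $l$ satisfies
\[
\norm{\vx_l-\vu'}^2\le(256\Lambda^2\tau+160\Lambda^3\tau^2)\Gamma_l\le C_0\Gamma_l .
\]
The point $\vu'':=(C_0\vu+\vu')/(C_0+1)$ lies in $\Upsilon$. By convexity, for every $l$,
\[
\norm{\vx_l-\vu''}^2\le\frac{C_0\norm{\vx_l-\vu}^2+C_0\Gamma_l}{C_0+1}=\frac{C_0\bar D^2}{C_0+1}.\qedhere
\]
\end{proof}

Call frame $t$ \emph{fresh} if all agents have age one in it, and \emph{synchronized} if in addition all levels are equal. Frame $0$ is synchronized, and a good synchronized frame is followed by a synchronized frame. Let $F(s,t)$ be the number of bad frames among $s,\dots,t-1$.

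\begin{lemma}[Recovery]\label{lem:sync}
Let frame $s$ be synchronized and bad. Let $t>s$, and suppose that no frame strictly between $s$ and $t$ is synchronized. Put $F:=F(s,t)\ge1$. Then $t-s\le74F$, and in the frames $s,\dots,t$ all levels are within $18F$ of the common level of frame $s$.
\end{lemma}
\begin{proof}
The claim does not depend on the answers received from frame $t$ on, so we may assume that all those frames are good. We prove the bounds for the whole period from $s$ to the next synchronized frame. Cut this period into \emph{cycles}, each consisting of a fresh frame and the non-fresh frames that follow it. Call a stage of an agent \emph{spoiled} if at least half of its frames are bad. If a stage is not spoiled and the true answer to a query is constant during it, then the verdict is that answer.

Consider a cycle with $f$ bad frames. The agents pass through their stages together, with unchanged levels, until one of them restarts. Let this happen at the end of stage $m$. Such an $m$ exists, because for large $m$ the stage is not spoiled and all levels round to zero.

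\emph{Case 1: stage $m$ is spoiled.} Then $2^m\le2f$, so the common stages take fewer than $4f$ frames. Call the remaining frames of the cycle \emph{late}. In a late frame the ages are not all equal. Otherwise all agents would have last restarted at the same moment, which would have ended the cycle. So the true answer to Q1 is no in all late frames. Consequently, a stage consisting of late frames ends by rule R1 unless it is spoiled.

It follows that an agent changes its level in this cycle only at the end of a spoiled stage. The change is at most the length of that stage. The stages of one agent are disjoint, so its level moves by at most $2f$ in total.

Now take a late frame $v$. It is not fresh, so some agent is in a stage with index $m'\ge1$. The preceding stage of this agent ended by rule R2. That stage is either the common stage $m$ or consists of late frames, so it is spoiled. The interval from its first frame to $v$ has at most $3\cdot2^{m'-1}$ frames, of which at least $2^{m'-2}$ are bad. Thus every late frame is the right end of an interval inside the cycle in which at least one sixth of the frames are bad. Choosing such intervals greedily from the right covers any finite set of late frames by disjoint intervals. So there are at most $6f$ late frames, and the cycle has at most $10f$ frames.

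\emph{Case 2: stage $m$ is not spoiled.} All agents reach the correct verdicts. The verdict on Q1 is yes and some agent restarts, so all agents apply R3. If $m=0$, the cycle would consist of a good synchronized frame, and the period contains no such frame. Hence $m\ge1$, all agents move to the same level, and this cycle is the last one of the period.

All earlier cycles fall under Case 1, so the levels in this cycle lie in an interval $I$ of length at most $4F$. We claim that $2^m\le32F$. Suppose not, so that $2^{m-3}>4F$. The map $\langle\cdot\rangle_{m-2}$ jumps only at odd multiples of $2^{m-3}$, and $\langle\cdot\rangle_{m-1}$ jumps only at odd multiples of $2^{m-2}$. These two sets are at distance $2^{m-3}$, so one of the two maps is constant on $I$. In the corresponding stage, the true answers to Q1 and Q2 were yes, and yet no agent restarted. That stage was therefore spoiled, which gives $F\ge2^{m-3}$, a contradiction. So the cycle has at most $64F$ frames, and it moves each level by at most $2^{m-1}\le16F$.

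Each cycle of Case 1 contains a bad frame, so the period is finite. Summing over the cycles gives at most $10F+64F$ frames and a movement of at most $2F+16F$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}(i)}
Fix an outcome with $Z<\infty$, as there is nothing to prove otherwise. For frame $t$, define $\Omega_t:=\omega_{tK}$ and
\begin{gather*}
x_t:=2^{\max_k\ell_k},\qquad y_t:=\max\{D_{tK}/\Omega_t,\ 80KZ\},\\
V_t:=\max\Big\{x_t,\frac{4y_t^2}{\kappa^2x_t}\Big\},\quad V_*:=\max\Big\{1,\frac{4(80KZ)^2}{\kappa^2}\Big\}.
\end{gather*}
The potential $V_t$ is large if the scale is large, and also if the scale is too small for the current error. We have
\begin{equation}\label{eq:xy}
x_t\le\sqrt{V_tx_t},\qquad y_t\le\tfrac\kappa2\sqrt{V_tx_t}\le V_t .
\end{equation}
By Definition~\ref{def:target}, the target changes by a factor in $[0.98,1/0.98]$ over at most $K$ iterations. By \eqref{eq:pert} and $\norm{\hat\vv_{k,i}}\le1$, every iteration of frame $t$ has the form \eqref{eq:form} with the identity matrix and
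\begin{equation}\label{eq:crude}
\varepsilon=(x_t+2Z)\Omega_t .
\end{equation}

(A) \emph{Good synchronized frames.} We drop the index $t$. The common scale is $\sigma=x\Omega$. Let $\mQ_i$ be the stochastic matrix with off-diagonal entries $a_{rj,i}\mathsf k_{rj,i}$. Its row $r$ has TV distance $\delta_{r,i}$ from row $r$ of $\mA_i$, and
\[
\gL_{r,i}+\sigma\vv_{r,i}=\sum_j[\mQ_i]_{rj}\gL_{j,i}.
\]
Thus every iteration of the frame has the form \eqref{eq:form} with these matrices and $\varepsilon=(\eta x+2Z)\Omega$. By \eqref{eq:const} and the definition of $y$,
\begin{equation}\label{eq:Delta}
\Delta:=2K\varepsilon/\Omega\le(\kappa x+y)/20 .
\end{equation}

Suppose first that the answer to Q3 is yes. Then some $\delta_{r,i}$ exceeds $\theta-\eta\ge\theta/2$. By \eqref{eq:growth} and \eqref{eq:pert}, all the vectors $\gL_{j,i}$ lie in a ball of radius $(y+\Delta)\Omega$. Using $1-e^{-z}\le z$ in \eqref{eq:vd}, we get $\delta_{r,i}\le2(y+\Delta)^2/x^2$. Hence $y+\Delta>2\kappa x$. With \eqref{eq:Delta}, this implies $y>\kappa x$, and so $\Delta\le y/10$ and $V=4y^2/(\kappa^2x)\ge4x$. Now $x_{t+1}=2x$, and $y_{t+1}\le1.1y/0.98$ by \eqref{eq:growth}. Therefore $V_{t+1}\le\frac23V$.

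Suppose next that the answer to Q3 is no. Then $\delta_{r,i}\le\theta+\eta\le2\theta$ for all $r$ in the first $2n_0\tau$ iterations. We apply Lemma~\ref{lem:contr} $n_0$ times, and \eqref{eq:growth} to the last $\tau$ iterations. Since $(C_0/(C_0+1))^{n_0/2}\le e^{-3/2}<1/4$, the bounds \eqref{eq:Delta} and \eqref{eq:xy} give
\[
D_{(t+1)K}/\Omega\le y/4+\Delta\le0.2\,\kappa\sqrt{Vx}.
\]
Here $x_{t+1}=\max\{x/2,1\}$, so
\[
\frac{4(D_{(t+1)K}/\Omega_{t+1})^2}{\kappa^2x_{t+1}}\le\frac{8\cdot0.04}{0.98^2}V\le\frac V2 .
\]
Hence $V_{t+1}\le\max\{V/2,V_*\}$. In both cases,
\begin{equation}\label{eq:goodstep}
V_{t+1}\le\max\{\tfrac23V_t,V_*\}.
\end{equation}

(B) \emph{Recovery periods.} Let $s$, $t$, and $F$ be as in Lemma~\ref{lem:sync}. For $s\le v\le t$, that lemma gives $2^{-18F}\le x_v/x_s\le2^{18F}$ and $\Omega_v/\Omega_t\le0.98^{-74F}\le2^{3F}$. We use \eqref{eq:growth} with \eqref{eq:crude}, then $74F\le2^{7F}$ and $2KZ\le y_s$, and finally \eqref{eq:xy}:
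\begin{align*}
y_t&\le2^{3F}\big(y_s+74FK(2^{18F}x_s+2Z)\big)\\
&\le2^{28F}(y_s+Kx_s)\le2^{28F+1}K\sqrt{V_sx_s}.
\end{align*}
It follows that $V_t\le(2^{78}K^2/\kappa^2)^FV_s$. Since $(3/2)^{t-s}\le(3/2)^{74F}\le2^{44F}$, we obtain
\begin{equation}\label{eq:badstep}
V_t\le(2/3)^{t-s}G^{F(s,t)}V_s .
\end{equation}

(C) \emph{Conclusion.} For any $t$, cut the frames $0,\dots,t-1$ before each synchronized frame. Every piece is covered by \eqref{eq:goodstep} or \eqref{eq:badstep}. Chaining these bounds and using $2/3\le0.98\cdot0.7$ gives
\[
V_t\le(0.98^tV_0+V_*)\tilde W_t,\quad\tilde W_t:=\max_{0\le s\le t}0.7^{t-s}G^{F(s,t)} .
\]
By Assumption~\ref{ass:comm} and successive conditioning, $\E[G^{2F(s,t)}]\le(1+p_0G^2)^{t-s}=1.5^{t-s}$. Bounding the maximum by a sum yields
\[
\E[\tilde W_t^2]\le\sum_{n\ge0}(0.49\cdot1.5)^n<4 .
\]
For $i$ in frame $t$, put $W_i:=\tilde W_t/2$. By \eqref{eq:growth}, \eqref{eq:crude}, and \eqref{eq:xy}, we have $D_i\le(K+2)V_t\Omega_t$. Lemma~\ref{lem:apsm} gives $\norm{\vf_{k,i}-\vh_{k,i}}\le2D_i$, so $\norm{\vh_{k,i+1}-\vh_{k,i}}\le(2K+6)V_t\Omega_t$. Finally, $\Omega_t\le2\omega_i$, $0.98^t\le2\rho^i$, $V_*\le C(1+Z^2)$, and $V_0\le V_*+4D_0^2/(\kappa\omega_0)^2$. This proves \eqref{eq:main}.

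\subsubsection{Proofs of Theorem \ref{thm:main}(ii)--(iv)}
If $\sum_i\omega_i<\infty$, then $\sum_iW_i\omega_i$ has finite mean and is finite a.s. By part (i), every trajectory then has finite length, and $D_i\to0$. So the limits exist, coincide, and lie in the closed set $\Upsilon$. This proves (ii).

Under the conditions of (iii), part (i) gives
\[
\max_k\norm{\vh_{k,i}-\hat\vh}\le C\omega_0\sum_{n\ge i}W_n\rho^n .
\]
Minkowski's inequality gives the mean square bound. For every rational $\rho'\in(\rho,1)$, the series $\sum_nW_n(\rho/\rho')^n$ is finite a.s., which gives the almost sure rate.

For (iv), consider the vectors $\vh_{k,i}-\vc_i$, $\vf_{k,i}-\vc_i$, and $\gL_{k,i}-\vc_{i+1}$. The first two are related by the APSM step for the untranslated data. The relations \eqref{eq:cons} and \eqref{eq:vd} are unchanged, and \eqref{eq:pert} holds with the increased $Z$. The proof of (i) uses the perturbations only through \eqref{eq:pert}, so it applies to these vectors. \hfill$\square$

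\subsection{Proof of Lemma \ref{lem:est}}\label{apx:est}
Suppose that the agents send fixed numbers $p_j$. For independent uniform signs $U_j$ and complex numbers $z_j$, we have $\E|\sum_jU_jz_j|^2=\sum_j|z_j|^2$ and $\E|\sum_jU_jz_j|^4\le3(\sum_j|z_j|^2)^2$. We apply this to \eqref{eq:wmac}, conditioned on the channel, after multiplying $q_r$ by one more independent sign. Minkowski's inequality and Assumption~\ref{ass:wmac}(i) then give
\begin{equation}\label{eq:mom}
\E|q_r|^2=\nu_r+\sum_{j\ne r}g_{jr}p_j,\quad\E|q_r|^4\le3\Lambda(\E|q_r|^2)^2 .
\end{equation}
Dropping the index $b$ and using $\E|q_r|^2\ge\nu_r$, we obtain
\begin{align*}
\E[Y_r\mid\ow,\phi]&=\tfrac12\sum_{j\ne r}a_{rj}(1+\cos\psi_j),\\
\E[Y_r^2\mid\ow,\phi]&\le3\Lambda(1+\Lambda)^2\le12\Lambda^3 .
\end{align*}
Put $\vx_j:=(\gL_j-\gL_r)/\sigma$, so that $\psi_j-\psi_r=\ow^T\vx_j$. Averaging over $\phi$ gives
\begin{align*}
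\E[-4Y_r\sin\psi_r\mid\ow]&=\sum_{j\ne r}a_{rj}\sin(\ow^T\vx_j),\\
\E[Y_r(2-4\cos\psi_r)\mid\ow]&=\sum_{j\ne r}a_{rj}\big(1-\cos(\ow^T\vx_j)\big).
\end{align*}
We have $\E\cos(\ow^T\vx)=e^{-\norm\vx^2/2}$ and, by differentiation, $\E[\ow\sin(\ow^T\vx)]=\vx e^{-\norm\vx^2/2}$. So without clipping, the averages in \eqref{eq:post} would have means $\vv_r$ and $\delta_r$.

Since $|Y_r-\bar Y_r|\le Y_r^2/L$, we have $\E[|Y_r-\bar Y_r|\mid\ow,\phi]\le\eta/12$. Also, $\E|\ve^T\ow|\le1$ for every unit vector $\ve$. Hence clipping changes each of the two means by at most $\eta/2$ in norm.

Let $X$ be either $\bar Y_r(2-4\cos\psi_r)$ or $-4\bar Y_r\sin\psi_r\,\ve^T\ow$ for a unit vector $\ve$. Then $|X|\le6L$ or $|X|\le4L|\ve^T\ow|$, respectively. In both cases, symmetrization gives, for all real $z$,
\[
\E e^{z(X-\E X)}\le\E\cosh(2zX)\le e^{72z^2L^2}.
\]
By the Chernoff bound, an average of $B$ independent copies of $X$, or of $-X$, exceeds its mean by $\eta/4$ with probability at most $\exp(-B\eta^2/(4608L^2))$. The unit sphere has a $1/2$-net of at most $5^M$ points, and $\norm\vx\le2\max_{\ve}\ve^T\vx$, where $\ve$ ranges over the net. By a union bound, $\tilde\vv_r$ and $\hat\delta_r$ are within $\eta/2$ of their means, except with the stated probability. As $\norm{\vv_r}\le1$, the projection onto the unit ball does not increase the error. \hfill$\square$

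\subsection{Proof of Proposition \ref{prop:ota}}\label{apx:ota}
Condition on the past of a frame. By Lemma~\ref{lem:est} and a union bound over $K$ iterations and $N$ agents, some $B\le C(M+\log N)$ makes condition (b) of a good frame fail with probability at most $p_0/3$.

Two different integers have the same $J$ parities with probability $2^{-J}$. So the exact ORs give a wrong answer to Q1 or Q2 with probability at most $2\cdot2^{-J}\le p_0/3$.

It remains to analyze the flooding. Condition on the bits at the start of a round, and let $\bar q:=\E|q_r|^2$. By \eqref{eq:mom} and Chebyshev's inequality, a group average deviates from $\bar q$ by $\bar q/(4\Lambda)$ or more with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half of the groups with probability at most $e^{-B'/8}$. Suppose that it does not. If all bits are zero, then $\bar q=\nu_r$, and agent $r$ keeps its bit. If an agent with bit one is audible at $r$, then most group averages exceed
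\[
\Big(1+\frac1\Lambda\Big)\Big(1-\frac1{4\Lambda}\Big)\nu_r>\Big(1+\frac1{4\Lambda}\Big)\nu_r,
\]
and agent $r$ sets its bit to one. Bits never return to zero. By Assumption~\ref{ass:wmac}(iii), all agents therefore hold all the exact ORs after $\tau$ rounds, except with probability at most $(4J+1)N\tau e^{-B'/8}$. This is at most $p_0/3$ for some $B'\le C\log N$.

The three failure probabilities sum to at most $p_0$. An iteration takes at most $B+(4J+1)\lceil192\Lambda^3\rceil B'\le C(M+\log N)$ channel uses. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}\label{apx:lower}
Fix an uninformed leaf. Let $I$ be the mutual information, in nats, between $\vu$ and everything this leaf observes. The differential entropy of $\vu$ is $-(M/2)\ln M$. A random vector in $\R^M$ with mean square norm $v$ has differential entropy at most $(M/2)\ln(2\pi ev/M)$ \cite{cover}. Applying this to the estimation error of the leaf gives
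\begin{equation}\label{eq:rd}
\E[D^2]\ge e^{-2I/M}/(2\pi e).
\end{equation}

(i) The randomness held by the leaf is independent of $\vu$. Each received symbol has second moment at most two, so its differential entropy is at most $\ln(2\pi e)$. Given $\vu$, that randomness, and the earlier symbols, its entropy is at least that of the noise, which is $\ln(\pi e)$. The chain rule gives $I\le T\ln2$, and \eqref{eq:rd} proves the claim.

(ii) Given the past and the transmitted symbols, the leaves receive independent $\mathcal{CN}(0,v)$ variables for some $v\in[1,2]$. The density of this law is at least half that of $\mathcal{CN}(0,1)$. So the channel can be realized as follows. For each leaf and each use, an independent fair coin is tossed. On heads, the leaf receives an independent $\mathcal{CN}(0,1)$ sample. On tails, it receives a sample from the residual law.

With probability $1-(1-2^{-T})^n\ge1-1/e$, some uninformed leaf gets only heads. Conditioned on the coins, the estimate of such a leaf is independent of $\vu$. Its mean square error is therefore at least $\E\norm{\vu-\E\vu}^2=1/12$. Hence $\E[D^2]\ge(1-1/e)/12>1/20$.

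(iii) We use the covering argument of \cite{yb}. Given $\vu$, the symbols received by the leaf are independent $\mathcal{CN}(0,1+p_b(\vu))$ variables, where $p_b(\vu)$ is the power of the hub in use $b$. They are also independent of the randomness held by the leaf. For $v,v'\ge1$, the Kullback--Leibler divergence of $\mathcal{CN}(0,v)$ from $\mathcal{CN}(0,v')$ is
\[
v/v'-1-\ln(v/v')\le(v-v')^2/(vv')\le(v-v')^2 .
\]
Divide $[0,1]^S$ into $\lceil\sqrt T\rceil^S$ equal cubes, and consider the cube that contains the values of the $S$ functions at $\vu$. Its entropy is at most $S\ln\lceil\sqrt T\rceil$. Given this cube, the mutual information between $\vu$ and the received symbols is at most the largest divergence from the output law at the center of the cube. That divergence is at most $T/\lceil\sqrt T\rceil^2\le1$. Thus $I\le S\ln\lceil\sqrt T\rceil+1$, and \eqref{eq:rd} with $M=1$ completes the proof. \hfill$\square$

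\end{document}
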